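# A Near-Linear Expected Time Algorithm for the Multifacility Minimax Location Problem with Rectilinear Distances

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimax location of n new facilities among m existing ones in the plane, with rectilinear distances, fixed costs and upper bounds on distances. Ichimori solved this problem in time O(n max(m log m, n³)). We give a randomized algorithm that always returns an exact optimum and uses an expected O(mn + n² log² n) arithmetic operations and comparisons. This is within a factor log² n of the input size, and it is optimal for m ≥ n log² n. If all pairs of new facilities have the same fixed cost and no distance bound, the expected time drops to O(mn + n²).

## 1. Introduction

Existing facilities stand at points (a_i, b_i), i = 1,…,m, and we must choose points (x_j, y_j), j = 1,…,n, for new facilities. Problem (P1) is to minimize the largest of the costs

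$$w_{ij}(|a_i-x_j|+|b_i-y_j|)+g_{ij},\qquad v_{jk}(|x_j-x_k|+|y_j-y_k|)+h_{jk} \tag{1.1}$$

subject to

$$|a_i-x_j|+|b_i-y_j|\le d_{ij},\qquad |x_j-x_k|+|y_j-y_k|\le c_{jk}, \tag{1.2}$$

where the indices range over all i, all j and all k > j. The weights w, v, the fixed costs g, h and the bounds d, c are nonnegative reals, and the bounds may be infinite. As in Ichimori [13], we assume that (1.2) can be satisfied. An arithmetic operation, a comparison, or the drawing of a random integer of O(log n) bits takes unit time.

Wesolowsky [22] and Morris [19] treated versions without fixed costs by linear programming. Dearing and Francis [6] gave a network method for the case h_jk = 0. Francis, Lowe and Ratliff [9] characterized the consistency of distance constraints by shortest paths. Ichimori [13] solved the whole of (P1) in time O(n max(m log m, n³)) by applying Megiddo's parametric method [16] to Dijkstra's algorithm. He also obtained O(n max(m, n²)) when all weights are 0 or 1. For the corresponding problem on trees, Erkut, Francis and Tamir [7] gave a binary search, whose time depends on the lengths of the numbers, and a strongly polynomial parametric algorithm.

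General results give better bounds than [13]. Minimum ratio cycle algorithms [3, 17] take roughly cubic time on dense networks. The best bound in m and n alone that we know how to obtain from the literature uses the parallel shortest path algorithm of Shi and Spencer [21]. That algorithm has work Õ(n² + nt²) and depth Õ(n/t), where Õ hides logarithmic factors; see [11, 14] for recent extensions to directed networks. With t = n^{2/3}, the method of [17] then solves (P1) deterministically in time Õ(mn + n^{7/3}). The bottleneck is the large number of feasibility tests, each of which takes order n² time.

The purpose of this paper is to solve (P1) in expected time

$$O(mn+n^2\log^2 n).$$

The expectation is over the random choices of the algorithm, and the answer is always exact. Any single fixed cost can determine the optimal value, so Ω(mn + n²) time is necessary. Our bound holds for arbitrary weights, and it also improves the bound of [13] for weights 0 and 1.

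We run the feasibility tests on a sparse subnetwork, where they may wrongly report feasibility. Two facts make this affordable.

(i) One fixed path refutes every wrong answer. A cheap random inspection finds its missing edges quickly enough to keep the total number of wrong answers small.

(ii) The parametric computation can undo its recent work, so that each wrong answer wastes only a bounded number of further tests.

Several ingredients are borrowed. Adding violated constraints to a random sample is Clarkson's idea [5], and backtracking after unreliable answers appears in Feige et al. [8]. The count behind Lemma 2.4 is a form of a theorem of Ahmed et al. [1] on spanners, and the shortcuts in Lemma 2.6 are those of [21]. Our contribution is the test with few errors, in which edges are sampled and inspected according to their rank, and its use inside parametric search.

Section 2 gives the reduction and the algorithm. Section 3 treats a special case in linear expected time, and Section 4 works through a numerical example.

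## 2. Reduction of (P1) and Solution Procedure

We begin with the reduction used in [6, 13]. Since |X| + |Y| = max(|X+Y|, |X−Y|), the coordinates x+y and x−y split (P1) into two independent problems on a line. The optimal value of (P1) is the larger of their optimal values. The two problems have the same form, so we treat only the first, with α_i = a_i + b_i and s_j = x_j + y_j.

Let λ₀ be the largest fixed cost, and let α⁻ and α⁺ be the least and greatest α_i. Projecting all s_j onto [α⁻, α⁺] increases no distance, so we may confine them to this interval. Put

$$\begin{aligned}
\delta_{ij}(\lambda)&=\min\{d_{ij},\ (\lambda-g_{ij})/w_{ij}\},\\
A_j(\lambda)&=\min\{\alpha^+,\ \min_i(\alpha_i+\delta_{ij}(\lambda))\},\\
B_j(\lambda)&=\min\{-\alpha^-,\ \min_i(-\alpha_i+\delta_{ij}(\lambda))\},\\
C_{jk}(\lambda)&=\min\{\alpha^+-\alpha^-+1,\ c_{jk},\ (\lambda-h_{jk})/v_{jk}\},
\end{aligned}$$

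where a quotient with zero denominator is +∞. The problem on the line becomes

(P2) minimize λ subject to λ ≥ λ₀ and

$$-B_j(\lambda)\le s_j\le A_j(\lambda)\quad\text{for all } j, \tag{2.1}$$

$$|s_j-s_k|\le C_{jk}(\lambda)\quad\text{for all } j<k. \tag{2.2}$$

We identify variables that are forced to coincide by bounds c_jk = 0 and pool their constraints. This can only decrease n. Each A_j, B_j and C_jk is now the minimum of a nonempty list of nondecreasing affine functions, and the lists have total size O(mn + n²). Moreover C_jk(λ) > 0 for λ > λ₀.

Denote the optimal value by λ\*. A value λ ≥ λ₀ is feasible exactly when λ ≥ λ\*.

Let G be the complete undirected network on {1,…,n} with edge lengths C_jk(λ). From now on i also denotes a node of G. A path may consist of a single node. The *slack* of a path Q from i to j is the nondecreasing function

$$\varphi_Q(\lambda)=A_i(\lambda)+\sum_{e\in Q}C_e(\lambda)+B_j(\lambda).$$

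For a set H of edges, let P_j^H(λ) be the minimum, over all i and all paths in H from i to j, of A_i(λ) plus the length of the path. We write P_j when H contains all edges.

**Lemma 2.1.** Fix λ ≥ λ₀. The constraints (2.1), together with the constraints (2.2) for the edges of H, are solvable if and only if P_j^H + B_j ≥ 0 for all j, that is, if no path in H has negative slack. In that case s_j = P_j^H is a solution.

*Proof:* Adding constraints along paths shows that every solution has −B_j ≤ s_j ≤ P_j^H. Conversely, the vector P^H satisfies the upper bounds in (2.1) and the constraints of the edges of H. Q.E.D.

Given the values of A, B and C, Dijkstra's algorithm with initial labels A_j performs this test in time O(|H| + n log n) [10]. When H contains all edges we call it the *exact test*. It takes O(n²) time.

Our parametric procedures maintain a nonempty open interval (L, U). A *question* about z ∈ (L, U) asks whether z ≥ λ\*. The answer yes sets U := z, and the answer no sets L := z. Correct answers preserve L < λ\* ≤ U.

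A comparison of two affine functions is *settled* if their difference has constant sign, possibly zero, on (L, U). Otherwise the two functions cross inside the interval. The procedures act only on settled comparisons. Hence, whether or not the answers are correct, a run is a valid numerical computation for every fixed λ in its current interval.

The next lemma collects two standard techniques [17, 18].

**Lemma 2.2.** (a) Given lists containing M affine functions in all, O(M) time and O(log M) questions suffice to find a member of each list that is minimal throughout the resulting interval.

(b) Given n lists of at most n affine functions each, O(n² log n) time and O(log² n) questions suffice to sort them on the resulting interval, with ties broken by index.

The time for answering the questions is not included.

*Proof:* Given a batch of unsettled comparisons, a question about the median crossing point settles at least half of them. The median is found in linear time.

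For (a), pair off the functions within each unfinished list, that is, each list with at least two members. After at most one question, at least half of the pairs are settled. Discard a larger member of each settled pair. This removes at least one sixth of the functions in unfinished lists, and we repeat.

For (b), apply a sorting network of depth O(log n) [2] to all lists at once. Each layer has O(n²) comparisons, which are settled in O(n²) time with O(log n) questions. Q.E.D.

**Lemma 2.3.** In O(mn + n² log² n) time we can either establish that λ\* = λ₀, or find an interval (L₀, U₀) with λ₀ ≤ L₀ < λ\* ≤ U₀ ≤ ∞ on which every A_j, B_j and C_jk is a known affine function and the edges at each node have a known fixed order by length.

*Proof:* Test λ₀. If it is infeasible, start from (λ₀, ∞) and apply Lemma 2.2(a) with M = O(mn + n²), answering the questions by exact tests. Discarded functions are irrelevant on the current interval. A test therefore costs O(n²) plus the size of the unfinished lists, and that size decreases geometrically. The total is O(M + n² log M). This is O(mn + n² log n), since n² log(1 + m/n) = O(mn). Finally, sort the edges at each node by Lemma 2.2(b), again with exact tests. Q.E.D.

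Assume the second outcome, and let A_j, B_j and C_jk denote these affine functions. If n < 32 we finish in constant time by listing all paths. Otherwise put ℓ = 1 + ⌈log₂ n⌉, and let τ be the power of two with

$$\sqrt{n\ell}\le\tau<2\sqrt{n\ell}. \tag{2.3}$$

Then τ ≤ n.

The *rank* r(e) of an edge e is the least r ∈ {1, 2, 4, …} such that e is among the first r edges in the order at one of its ends. There are at most ℓ different ranks, all less than 2n. At most nr edges have rank r. We store the edges grouped by rank.

**Lemma 2.4.** For λ ∈ (L₀, U₀), the ranks of the edges of any shortest path in G sum to at most 8nℓ.

*Proof:* Fix r, and let e₁,…,e_t be the edges of rank r in their order along the path. Each of them has position greater than r/2 in the order at both of its ends.

For 1 ≤ q < t, take the shorter of e_q and e_{q+1}. Let ρ_q be its length, and let u_q be its end that faces the other edge along the path. More than r/2 nodes lie in the ball of radius ρ_q about u_q.

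If q + 3 ≤ q′ < t, the subpath from u_q to u_{q′} is a shortest path containing the three distinct edges e_{q+1}, e_{q+2} and e_{q′}. Lengths are positive, so it is longer than ρ_q + ρ_{q′}. The balls for q = 1, 4, 7, … are therefore disjoint, and ((t−1)/3)(r/2) ≤ n. Thus tr ≤ 6n + r ≤ 8n. Summing over the ranks gives the claim. Q.E.D.

**Lemma 2.5.** There is a path Q\* of total rank at most 8nℓ whose slack is negative for every λ ∈ (L₀, λ\*).

*Proof:* Take a sequence in (L₀, λ\*) increasing to λ\*, and at each of its values choose a path of least slack. This slack is negative by Lemma 2.1, and the path is a shortest path between its ends. Some path Q\* is chosen infinitely often. Its slack is nondecreasing, and hence negative on all of (L₀, λ\*). Lemma 2.4 bounds its total rank. Q.E.D.

The path Q\* is used only in the analysis. We next compute shortest paths parametrically with few questions.

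**Lemma 2.6.** There is a deterministic procedure Π which starts from (L₀, U₀) and finds affine functions equal to P₁,…,P_n on its final interval. It asks O(τ) questions and performs O(n²ℓ²) other operations.

*Proof:* We describe Π for a fixed λ in its final interval. Lengths are stored as affine functions, and all minima and sorted orders are obtained from Lemma 2.2. Write D(j,k) for the distance in G.

*Near nodes.* We use repeated squaring with truncated rows, as in [4]. Let D_t(j,k) be the least length of a path from j to k with at most 2^t edges. Let N_t(j) consist of the first τ nodes k in the lexicographic order of the pairs (D_t(j,k), k). The sets N₀(j) are found by sorting.

Let k ∈ N_{t+1}(j), and choose u with D_{t+1}(j,k) = D_t(j,u) + D_t(u,k). We claim that u ∈ N_t(j) and k ∈ N_t(u).

- If u ∉ N_t(j), every member of N_t(j) precedes k in the order defining N_{t+1}(j), because either u = k or D_t(u,k) > 0.
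- If k ∉ N_t(u), every member of N_t(u) precedes k in that order, as we see by passing through u.

In either case τ nodes precede k, which is impossible.

So we form the nτ² sums D_t(j,u) + D_t(u,k) with u ∈ N_t(j) and k ∈ N_t(u), and take their minimum for each pair (j,k) that occurs. For each j we sort the results and keep the first τ. No computed value is below D_{t+1}(j,k), and equality holds for k ∈ N_{t+1}(j). We therefore obtain exactly N_{t+1}(j), with its distances.

After ℓ rounds we have the set N(j) of the τ nodes nearest to j, including j itself. The time is O(ℓ(nτ² + n²ℓ)) = O(n²ℓ²), and the number of questions is O(ℓ³) = O(τ).

*Shortcuts.* Add an undirected shortcut of length D(j,k) for each k ∈ N(j) with k ≠ j. The following argument is known [20, 21]. Among the shortest paths between two given nodes of the enlarged network, let u₀,…,u_t have the fewest edges. Then u_{q+2} ∉ N(u_q) and u_q ∉ N(u_{q+2}) for 0 ≤ q ≤ t−2.

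Suppose k ∈ N(u_q) ∩ N(u_{q′}) with q′ ≥ q + 4. Then

$$D(u_q,k)\le D(u_q,u_{q+2}),\qquad D(k,u_{q'})\le D(u_{q'-2},u_{q'}).$$

Passing through k would save edges without adding length, a contradiction. Hence N(u₀), N(u₄), … are disjoint, and t < 4n/τ.

Expanding the shortcuts of this path gives a shortest path of G. By Lemma 2.4, the original edges on it have total rank at most 8nℓ.

*Labels.* Give each shortcut the period 1, and each original edge e the period ⌈r(e)/(τℓ)⌉. Starting from the labels A_j, perform R = ⌈12n/τ⌉ rounds of the Bellman–Ford algorithm. In a given round, use only the edges whose period divides the number of that round.

The periods along the path above sum to at most

$$4n/\tau+8n\ell/(\tau\ell)\le R.$$

Its edges are therefore used in the right order within R rounds, and the final labels are the P_j.

Each round is one application of Lemma 2.2(a), so there are O(Rℓ) = O(τ) questions by (2.3). The shortcuts and the old labels cost O(Rnτ) = O(n²) in all. The at most nr edges of rank r are each used at most Rτℓ/r times, which costs O(n²ℓ). Summing over the ranks gives O(n²ℓ²). Q.E.D.

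Answering the questions of Π by exact tests would take about n^{5/2} time. We use a cheaper test instead. Put

$$p(e)=\min\{1,\ \tau/r(e)\},\qquad\text{so that}\qquad \sum_e p(e)\le n\tau\ell. \tag{2.4}$$

Initialize an edge set H by including each edge e independently with probability p(e). The set H is kept from one test to the next.

**Sparse test at z ∈ (L₀, U₀).** Apply Lemma 2.1 to H at λ = z. If the system has no solution, answer no. Otherwise let s be the solution found, and draw a fresh uniform integer X ∈ {1,…,2^ℓ}. *Inspect* every edge e with X ≤ 2^ℓ p(e). Add to H each inspected edge jk with |s_j − s_k| > C_jk(z), and answer yes.

When an inspection takes place, each edge e is inspected with probability exactly p(e). The inspected edges form whole rank classes, so they can be listed without looking at the others.

The answer no is always correct. We call the answer yes *false* if z < λ\*.

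**Lemma 2.7.** Initialize H and perform at most K sparse tests, where K is fixed and each test point may depend on all earlier events.

(a) The expected number of false answers is at most 8τ.

(b) If K = O(τ), the expected total time is O(n²ℓ²).

*Proof:* (a) Let Φ be the total rank of the edges of Q\* that are not in H. Then 0 ≤ Φ ≤ 8nℓ, and Φ never increases.

Whether a test gives a false answer is determined before its integer X is drawn. Suppose that it does. The vector s satisfies (2.1) at z, while Q\* has negative slack at z. So s violates the constraint of some edge e of Q\*.

This edge is not in H. Since H contains every edge with p(e) = 1, we have p(e) = τ/r(e). With this probability e enters H, and then Φ falls by at least r(e). Thus, conditionally on the past, each false answer decreases Φ by at least τ in expectation. Summing over the tests, the expected number of false answers is at most 8nℓ/τ ≤ 8τ.

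(b) We use the ε-net argument [12]. For (s,z) ∈ ℝ^{n+1}, let V(s,z) be the set of edges jk with |s_j − s_k| > C_jk(z). It is determined by the signs of n(n−1) affine functions of (s,z). Since M affine functions of d variables have at most (2M+1)^d sign patterns, there are at most (2n²)^{n+1} ≤ exp(3nℓ) such sets.

Write p(V) for the sum of p(e) over e ∈ V. The initial H misses a given set V with probability at most exp(−p(V)). Let Y be the largest p(V(s,z)) among the sets that it misses. A union bound gives Pr[Y > 4nℓ] ≤ exp(−nℓ). Since always Y ≤ n², we have E[Y] ≤ 4nℓ + 1.

In every test that answers yes, V(s,z) is disjoint from the current H, and hence from the initial H. Conditionally on the past, the test therefore adds at most Y edges in expectation. By (2.4), the final set H has expected size at most

$$n\tau\ell+K(4n\ell+1)=O(n\tau\ell).$$

The expected number of edges inspected in a test is at most nτℓ. Each test thus takes expected time O(nτℓ). With the initialization, the total is O(n² + nτ²ℓ) = O(n²ℓ²). Q.E.D.

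It remains to protect Π from false answers. Divide its execution into *segments*. A segment ends when nτℓ operations have been performed in it, when an answer has been received and the interval updated, or when Π halts. By Lemma 2.6 and (2.3), we can fix a number σ = O(τ), depending only on n, such that the run with correct answers has at most σ segments.

We keep the executed segments on a stack, each with the old contents of the memory cells that it changed. The top segment can then be undone in O(nτℓ) time. Undoing restores the state of Π, including (L, U), but it removes no edges from H.

**Trial.** Initialize H and Π, and perform the following step σ + 64τ times.

> If U < U₀, apply the sparse test at U. If it answers no, undo the top segment and end the step. In all other cases, execute the next segment of Π, unless Π has halted. If that segment asks a question, answer it by the sparse test.

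The trial *succeeds* if at the end Π has halted, and either U = U₀ or an exact test shows that U is feasible.

**Lemma 2.8.** A trial takes expected time O(n²ℓ²) and succeeds with probability at least 3/4. After a successful trial, L < λ\* ≤ U.

*Proof:* A trial makes O(τ) sparse tests and at most one exact test, and it executes or undoes O(τ) segments. The time bound follows from Lemma 2.7(b) and (2.3). We always have L < λ\*, because the answer no is always correct. Success certifies that U ≥ λ\*.

Call a segment on the stack *good* if U ≥ λ\* held at its end, and *bad* otherwise. Since U does not increase along the stack, the good segments form an initial part of the run with correct answers. A good segment is never undone: when it is on top, the test at U cannot answer no. In particular, once Π halts with a good top segment, its state never changes again and the trial succeeds.

Let F be the number of false answers in the trial, and suppose that the trial fails. Every step is then of one of three kinds.

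1. It executes a good segment. There are fewer than σ such steps.
2. It executes a bad segment, or it leaves Π halted with the same bad top segment. If U < λ\* at the start of the step, the test at U gave a false answer. Otherwise the question in the new segment received one. So there are at most F such steps.
3. It undoes a bad segment. That segment was executed in a step of the second kind, so there are at most F such steps.

Hence σ + 64τ < σ + 2F, that is, F > 32τ. By Lemma 2.7(a) and Markov's inequality, this has probability at most 1/4. Q.E.D.

**Lemma 2.9.** After a successful trial, λ\* is the largest root of those affine functions P_j + B_j that have positive slope.

*Proof:* By continuity, the affine expressions found by Π are also valid at λ\*. There all P_j + B_j are nonnegative, so none of the roots exceeds λ\*. For any λ ∈ (L, λ\*), some P_j + B_j is negative by Lemma 2.1. That function has positive slope and a root in (λ, λ\*]. Now let λ tend to λ\*. Q.E.D.

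The complete procedure for (P2) is as follows.

**Algorithm and time complexity**

S1. Form the lists and apply Lemma 2.3. If λ\* = λ₀, go to S4. If n < 32, find λ\* by listing all paths and go to S4. Otherwise compute the ranks. Time: O(mn + n² log² n).

S2. Perform independent trials until one succeeds. Expected time: O(n² log² n).

S3. Obtain λ\* from Lemma 2.9. Time: O(n).

S4. Obtain s_j = P_j(λ\*) from an exact test. Time: O(mn + n²).

**Theorem 2.1.** For every feasible instance of (P1), the algorithm, applied to the two problems on a line, finds the optimal value and optimal locations in expected time O(mn + n² log² n). Its output is always correct.

*Proof:* Correctness for (P2) follows from Lemmas 2.1, 2.8 and 2.9. The t-th trial is needed with probability at most 4^{1−t}, and this event is independent of the random choices in that trial. So the expected time of S2 is at most 4/3 times that of one trial. The other steps are deterministic. The points (x_j, y_j) are recovered from x_j + y_j and x_j − y_j in O(n) time. Q.E.D.

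**Remark 2.1.** The coefficients handled by Π are sums of polynomially many coefficients from the original lists. Each test point is a crossing point of two such affine functions. For rational data, all numbers therefore have polynomial length.

**Remark 2.2.** With Chebyshev distances in ℝ^d, the problem splits into d copies of (P2). It is thus solved in expected time O(d(mn + n² log² n)).

## 3. Special Case

Suppose that c_jk = ∞ and h_jk = h for all j < k. The weights and the numbers g_ij and d_ij remain arbitrary. This case contains the classical problem without fixed costs or distance bounds.

All edge lengths are now multiples of λ − h, so shortest paths between new facilities do not depend on λ. We can therefore adapt the random pruning by which Kyng et al. [15] find a steepest path in a network. Their method covers the classical problem. We add a linear program in two variables to handle g_ij and d_ij.

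**Theorem 3.1.** A feasible instance of (P1) with c_jk = ∞ and h_jk = h for all j < k can be solved exactly in expected time O(mn + n²).

*Proof:* Use the original functions A_j and B_j, each a minimum of O(m) affine functions. Let G contain just the edges with v_jk > 0, with lengths (λ − h)/v_jk. Lemma 2.1 still applies. Define the slack of a walk in the same way as that of a path. It is at least the slack of some path contained in the walk.

We maintain a node set W and a number μ ≥ λ₀ such that λ\* is the least λ ≥ μ at which all walks within W have nonnegative slack. Initially W contains all nodes and μ = λ₀. For k ∈ W, let λ_k be the least λ ≥ μ at which all walks within W that pass through k have nonnegative slack. Then λ_k ≤ λ\*.

Choose j ∈ W uniformly at random. Compute the distances D_k from j within W, using the reciprocals of the weights as lengths. Then λ_j is the least λ ≥ μ for which some real s satisfies

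$$-B_k(\lambda)-(\lambda-h)D_k\le s\le A_k(\lambda)+(\lambda-h)D_k$$

for all k ∈ W with D_k < ∞. This is a linear program with two variables and O(m|W|) constraints, which is solvable in O(m|W|) time [18].

At λ = λ_j, run Dijkstra's algorithm within W twice, once from the initial labels A_k and once from the initial labels B_k. The two final labels at k sum to the least slack of a walk through k. This sum is nonnegative exactly when λ_k ≤ λ_j. Delete all such nodes and set μ := λ_j. Walks through deleted nodes have nonnegative slack for all λ ≥ μ, so the invariant is preserved.

A round takes O(|W|(m+n)) time. Only nodes with λ_k > λ_j survive, and their expected number is less than |W|/2. Thus W becomes empty after expected time O(n(m+n)), and then μ = λ\*. One exact test gives the locations. Q.E.D.

## 4. Numerical Example

The following instance of (P2) shows how a false answer is repaired. Let m = 2, n = 3 and (α₁, α₂) = (0, 30). Take

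$$w_{11}=w_{23}=v_{12}=v_{23}=1,\qquad d_{12}=16,\qquad c_{13}=12.$$

All other weights and all fixed costs are zero, and all other bounds are infinite. On (L₀, U₀) = (0, 12) we have

$$(A_j)=(\lambda,\,16,\,30),\quad (B_j)=(0,\,0,\,\lambda-30),\quad C_{12}=C_{23}=\lambda,\quad C_{13}=12.$$

Edges 12 and 23 have rank 1, and edge 13 has rank 2. The algorithm would solve so small an instance in S1. For illustration we run a trial with τ = 1, so that p(13) = 1/2, and we suppose that initially H = {12, 23}.

At node 2, the comparison of A₂ = 16 with A₁ + C₁₂ = 2λ leads to a question about z = 8. The sparse test finds s = (8, 16, 24), which satisfies (2.1). It answers yes, and Π continues on (0, 8).

This answer is false. The path Q\* is the single edge 13, whose slack is 2λ − 18, and indeed |s₁ − s₃| = 16 > 12. This test, and every later test that gives a false answer, adds edge 13 to H with probability 1/2.

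Once the edge is in H, the tests at U answer no until all bad segments have been undone. The question about 8 is then asked again and answered correctly. On (8, 12) the procedure finds

$$P_1=\lambda,\qquad P_2=16,\qquad P_3=\lambda+12.$$

The functions P_j + B_j with positive slope are λ and 2λ − 18. Hence λ\* = 9, and an optimal solution is (s₁, s₂, s₃) = (9, 16, 21).
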